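# Assignment Polytopes of Arbitrary Degree: Forbidden Assignments and Lifted Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jünger and Kaibel (1997) derived the affine hull, the dimension, and the trivial facets of the quadratic assignment polytope. We strengthen these results in two directions, for objective functions of any degree $d$. First, we allow forbidden assignments. If the bipartite graph of allowed assignments is $(d+1)^2$-extendable, then the standard linearization equations describe the affine hull and the lattice generated by the vertices, the dimension is an alternating sum over rook numbers, and all nonnegativity constraints of degree $d$ define facets. For $d\ge2$, $d$-extendability does not suffice. Second, we characterize all facet-defining inequalities supported on $a$ rows and $b$ columns, provided that $n\ge a+b+2d$ and no assignment outside this window is forbidden. Up to explicit exceptions, they are the facets of a polytope that does not depend on $n$. As a consequence, every nontrivial facet of the boolean quadric polytope in $a$ variables yields a facet of the quadratic assignment polytope for all $n\ge 2a+6$.

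**Keywords:** Quadratic Assignment Problem, Polyhedral Combinatorics, Matching Extendability, Determinantal Ideals, Lifting

**MSC Classification:** 90C27, 90C57, 05C70, 13C40

## 1 Introduction

A polyhedral treatment of a combinatorial optimization problem starts with the equations of its polytope and with the simplest facets. We consider these questions for the assignment problem of degree $d$,

$$
\min\Big\{\sum_{|S|\le d}c_S\prod_{(i,j)\in S}x_{ij}\ \Big|\ x\text{ is an }n\times n\text{ permutation matrix},\ x_{ij}=0\text{ for }(i,j)\notin H\Big\},
$$

where $H$ is the set of allowed assignments. For $d=2$ and complete $H$ this is the quadratic assignment problem, with polytope $\mathcal{QAP}_n$. Forbidden assignments arise whenever variables are fixed to zero. Larger values of $d$ occur in the higher levels of the reformulation-linearization technique (Sherali and Adams, 1990; Adams et al., 2007).

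The basic structure of $\mathcal{QAP}_n$ goes back to Barvinok (1992) and Padberg and Rijal (1996). Jünger and Kaibel (1997, Theorems 11, 15, and 16) obtained its affine hull, dimension, and trivial facets by their star-transformation. Kaibel (1998) treated problems with fewer objects than locations, and Waddell and Adams (2024) related the equations to linearizable instances. Rhoades (2024) determined the equations and the dimension in every degree for complete $H$. The closest work on forbidden assignments is that of Li, Liu, and Rhoades (2026). It concerns derangements and, more generally, forbidden positions of which no two share a row or a column. We claim no novelty for the equations and the dimension in these cases.

Further facets of $\mathcal{QAP}_n$ have been established class by class. Examples are the box inequalities of Jünger and Kaibel (2001), which come from hypermetric inequalities, and the classes of Aurora and Mehta (2018) and Aurora and Tiwary (2020).

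A general $H$ has no symmetry and may have no short cycles, so the usual combinations of a few similar vertices are unavailable. We replace them by a representation of equations as polynomials in a determinantal ideal. This gives the affine hull, the vertex lattice, and the dimension for every $d(d+2)$-extendable $H$, and the trivial facets for every $(d+1)^2$-extendable $H$ (Theorem 6). These bounds do not depend on $n$. For fixed $d$ they admit instances with only $O(n)$ allowed assignments.

Our second result extends the theorem on trivial facets to all inequalities of small support. Suppose that all assignments outside an $a\times b$ window are allowed and that $n\ge a+b+2d$. Theorem 10 then decides which inequalities on the window define facets, in terms of the window alone. It implies that the box construction works for every nontrivial facet of the boolean quadric polytope, if the box has a suitable width (Theorem 11). The earlier theorems on special classes also cover some windows outside our range.

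Section 2 defines the polytopes, and Section 3 develops the determinantal representation. Section 4 treats forbidden assignments. Section 5, which is independent of Sections 3 and 4, contains the lifting results.

## 2 The Polytope $\mathcal{AP}^d(H)$

### 2.1 Patterns and Extendability

We call the two node classes of $K_{n,n}$ *rows* and *columns*. A *pattern* is a spanning subgraph $H$ of $K_{n,n}$, and the edges outside $H$ are *forbidden*. We write $\mathrm{PM}(H)$ for the set of perfect matchings, $\delta(v)$ for the set of edges at a node $v$, and $V(S)$ for the set of nodes covered by an edge or edge set $S$.

For $0\le k<n$, a pattern is *$k$-extendable* if deleting any $k$ rows and any $k$ columns leaves a graph with a perfect matching. For $k\ge1$ this is equivalent to being connected, having a perfect matching, and having every matching of size $k$ contained in one (Plummer, 1986). By Hall's theorem, minimum degree at least $(n+k)/2$ is sufficient. A sparse example joins row $i$ to the columns $i,\dots,i+k$ modulo $n$. Adding edges preserves $k$-extendability.

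**Lemma 1.** *Let $H$ be $k$-extendable with $k\ge1$. Then all degrees exceed $k$. Moreover, $H$, $H-e$, and $H-i-j$ are $(k-1)$-extendable for every edge $e$, row $i$, and column $j$.*

*Proof.* A node of degree at most $k$ could be isolated by deleting $k$ rows and $k$ columns. The claim on $H-i-j$ follows from the definition.

Deleting $k-1$ rows and $k-1$ columns leaves a 1-extendable graph. Choose an edge $e'\ne e$ in it, adjacent to $e$ if $e$ has survived. A perfect matching through $e'$ exists and avoids $e$. This proves the claim for $H-e$, and hence for $H$. □

### 2.2 Definition and Elementary Properties

Let $\mathcal M_d(H)$ be the set of matchings of $H$ with at most $d$ edges, including the empty one. For a matching $M$, define $z^M\in\{0,1\}^{\mathcal M_d(H)}$ by $z^M_S=1$ if and only if $S\subseteq M$. The *assignment polytope of degree $d$* is

$$
\mathcal{AP}^d(H)=\operatorname{conv}\{z^M\mid M\in\mathrm{PM}(H)\}.
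$$

Apart from the constant coordinate $z_\emptyset=1$, the polytope $\mathcal{AP}^2(K_{n,n})$ is $\mathcal{QAP}_n$.

We evaluate polynomials in the edge variables $x_e$ at incidence vectors of matchings. We write $x^S=\prod_{e\in S}x_e$ and $x(T)=\sum_{e\in T}x_e$. Over a field $\mathbb K$, let $\mathcal F_d(H)$ be the space of functions on $\mathrm{PM}(H)$ given by polynomials of degree at most $d$. It is spanned by the $x^S$ with $S\in\mathcal M_d(H)$. Unless another field is named, $\mathbb K=\mathbb R$.

The members of $\mathcal F_d(H)$ are then the affine functions on $\mathcal{AP}^d(H)$. Thus $\dim\mathcal{AP}^d(H)=\dim\mathcal F_d(H)-1$. We use the standard facet criterion: on a polytope of positive dimension, a nonzero nonnegative affine function $f$ defines a facet if and only if every affine function vanishing at the vertices with $f=0$ is a multiple of $f$.

### 2.3 The Linearization Equations

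All points of $\mathcal{AP}^d(H)$ satisfy

$$
z_\emptyset=1,\tag{1}
$$

$$
-z_S+\sum_{\substack{e\in\delta(v)\\ S+e\in\mathcal M_d(H)}}z_{S+e}=0\qquad(S\in\mathcal M_{d-1}(H),\ v\notin V(S)).\tag{2}
$$

For $\mathcal{QAP}_n$ these are the equations of Jünger and Kaibel (1997). Let $\lambda(n,d)$ be the number of permutations of $\{1,\dots,n\}$ with an increasing subsequence of length at least $n-d$.

**Theorem 2** (Rhoades, 2024, Theorem 3.12 and Corollary 3.13). *Over every field, $\dim\mathcal F_d(K_{n,n})=\lambda(n,d)$. The highest homogeneous part of any polynomial vanishing on $\mathrm{PM}(K_{n,n})$ lies in the ideal generated by the highest homogeneous parts of*

$$
x_e^2-x_e,\qquad x_ex_{e'}\ \ (e\ne e'\text{ adjacent}),\qquad x(\delta(v))-1.\tag{3}
$$

By cancelling highest parts repeatedly, every such polynomial of degree at most $d$ is a sum of multiples of the polynomials (3), each summand having degree at most $d$.

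## 3 A Representation by Minors

### 3.1 From Functions to Polynomials

Let $(w_{ij})$ be an $n\times n$ matrix of indeterminates. For a function $g:\mathrm{PM}(K_{n,n})\to\mathbb K$ put

$$
P_g=\sum_M\operatorname{sgn}(M)\,g(M)\,w^M\in\mathbb K[w].
$$

The map $g\mapsto P_g$ is linear and injective. For a matching $S$, let $\Delta_S$ be the minor obtained by deleting the rows and columns covered by $S$. Then

$$
P_{x^S}=\pm w^S\Delta_S.\tag{4}
$$

Let $d<n$, and let $\mathfrak a$ be the ideal generated by the minors of order $n-d$. By (4) and Laplace expansion, $P_g\in\mathfrak a$ for all $g\in\mathcal F_d(K_{n,n})$.

We need two classical facts.

- The ring $\mathbb K[w]/\mathfrak a$ is a Cohen–Macaulay domain of dimension $n^2-(d+1)^2$ (Hochster and Eagon, 1971).
- Suppose that dividing a standard graded Cohen–Macaulay $\mathbb K$-algebra by linear forms $\ell_1,\dots,\ell_q$ lowers its dimension by $q$. Then these forms are a regular sequence. Consequently, every relation $\sum_i\ell_ip_i=0$ has $p_i=\sum_jc_{ij}\ell_j$ for an alternating matrix $(c_{ij})$ (Bruns and Herzog, 1993, Sections 1.6 and 2.1).

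### 3.2 Matrices of Small Rank in a Pattern

Let $\mathbb K^H$ be the space of matrices whose forbidden entries are zero. Determinantal ideals of such spaces were studied, among others, by Boocher (2012) and Conca and Welker (2019). We show that extendability forces the generic codimension. The first half of the proof adapts Valiant's (1977) dimension count for rigid matrices.

**Proposition 3.** *Let $\mathbb K$ be algebraically closed, let $r\ge2$, and let $H$ be an $(r^2-1)$-extendable pattern with $m$ edges. Then*

$$
\dim\{A\in\mathbb K^H\mid\operatorname{rank}A\le n-r\}\le m-r^2.
$$

*Proof.* Put $t=r^2-1$, and suppose that an irreducible component $X$ of this set has dimension at least $m-t$. Some $m-t$ coordinates are algebraically independent on $X$. If $T$ is the set of the other $t$ edges, then $X+\mathbb K^T$ is Zariski dense in $\mathbb K^H$.

Choose a set $I$ of $t$ rows and a set $J$ of $t$ columns with $T\subseteq I\times J$, and denote their complements by $\bar I,\bar J$. By extendability, neither the determinant nor any minor of order $n-t$ vanishes identically on $\mathbb K^H$. Hence the Schur complement

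$$
\sigma(A)=A_{IJ}-A_{I\bar J}(A_{\bar I\bar J})^{-1}A_{\bar IJ}
$$

is defined on a dense open set. It satisfies $\operatorname{rank}\sigma(A)=\operatorname{rank}A-(n-t)$, and $\sigma(A+E)=\sigma(A)+E$ for $E\in\mathbb K^T$.

Let $D$ be the set of $t\times t$ matrices of rank at most $t-r$. It has dimension $t^2-r^2$. A dense subset of the domain of $\sigma$ is mapped into $D+\mathbb K^T$, which has dimension at most $t^2-r^2+t=t^2-1$. Thus the image of $\sigma$ is not dense.

On the other hand, consider the rational map

$$
\varphi(A)=\sigma(A)^{-1}=(A^{-1})_{JI}.
$$

Choose an invertible $A\in\mathbb K^H$ all of whose minors of order $n-t$ are nonzero. By Jacobi's identity for complementary minors, all minors of order $t$ of $A^{-1}$ are nonzero. So any $t$ of the column vectors $p_i=(A^{-1})_{Ji}$ form a basis, and so do any $t$ of the row vectors $q_j=(A^{-1})_{jI}$.

The derivative of $\varphi$ at $A$ with respect to an allowed entry $(i,j)$ is $-p_iq_j$. Every row $i$ has at least $t$ neighbors. The image of the differential therefore contains $p_iq$ for every $i$ and every row vector $q$, and these matrices span $\mathbb K^{t\times t}$. Hence $\varphi$ has dense image. Then so has $\sigma$, a contradiction. □

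### 3.3 Functions Vanishing on a Pattern

**Proposition 4.** *Let $d\ge1$, let $H$ be $d(d+2)$-extendable, and let $\mathbb K$ be any field. Every $g\in\mathcal F_d(K_{n,n})$ that vanishes on $\mathrm{PM}(H)$ is a linear combination of functions $x^S$, where $S$ is a matching of size $d$ containing a forbidden edge.*

*Proof.* The claim concerns the solvability of a linear system, so we may assume that $\mathbb K$ is algebraically closed. Let $\mathfrak b$ be the ideal generated by the $n^2-m$ variables $w_e$ with $e$ forbidden. The hypothesis on $g$ gives $P_g\in\mathfrak a\cap\mathfrak b$.

Proposition 3 with $r=d+1$ yields

$$
\dim\mathbb K[w]/(\mathfrak a+\mathfrak b)\le m-(d+1)^2.
$$

Thus the forbidden variables form a regular sequence on $\mathbb K[w]/\mathfrak a$. Write $P_g=\sum_{e\notin H}w_ep_e$. This sum vanishes modulo $\mathfrak a$, so $p_e\equiv\sum_{e'\notin H}c_{ee'}w_{e'}\pmod{\mathfrak a}$ with $(c_{ee'})$ alternating. The alternating terms cancel in the sum, and we obtain $P_g\in\mathfrak a\mathfrak b$.

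Consequently, $P_g$ is a linear combination of products of a minor of order $n-d$ and a monomial containing a forbidden variable. Each product is homogeneous in every row and in every column. Since $P_g$ has degree one in each of them, we may discard all products with other degrees. The remaining products are of the form $w^S\Delta_S$ with $S$ as in the statement. Now use (4) and the injectivity of $g\mapsto P_g$. □

For an edge $e$ of $H$ and a function $g'$ on $\mathrm{PM}(H-V(e))$, let $x_eg'$ take the value $g'(M-e)$ if $e\in M$, and zero otherwise.

**Corollary 5.** *If $d\ge1$ and $H-e$ is $d(d+2)$-extendable, then the kernel of the restriction $\mathcal F_d(H)\to\mathcal F_d(H-e)$ is $x_e\mathcal F_{d-1}(H-V(e))$.*

*Proof.* These functions clearly lie in the kernel. Conversely, extend a member of the kernel to $K_{n,n}$ by a representing polynomial, and apply Proposition 4 to $H-e$. On $\mathrm{PM}(H)$, only terms with $e\in S\subseteq H$ survive. □

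## 4 Affine Hulls, Dimensions, and Trivial Facets

### 4.1 Basic Structure for Extendable Patterns

Let $\rho_t(H)$ be the number of matchings consisting of $t$ forbidden edges. These are the rook numbers of the forbidden board, with $\rho_0(H)=1$.

**Theorem 6.** *Let $d\ge1$, and let $H$ be $d(d+2)$-extendable.*

*(i) The affine hull of $\mathcal{AP}^d(H)$ is the solution set of (1), (2).*

*(ii) Every integral solution of (1), (2) is an affine combination of vertices with integral coefficients.*

*(iii) The dimension is*

$$
\dim\mathcal{AP}^d(H)=\sum_{t=0}^d(-1)^t\rho_t(H)\,\lambda(n-t,d-t)-1.
$$

*(iv) If $H$ is $(d+1)^2$-extendable, then $z_S\ge0$ defines a facet for every matching $S$ of $H$ of size $d$.*

*Proof.* (i) We show over every field that the vectors $z^M$ span the solution space of (2).

Define a linear map $\Lambda$ from polynomials of degree at most $d$ to linear forms in $z$. A monomial whose variables are indexed by the edge set $S$ is sent to $z_S$ if $S$ is a matching of $H$, and to zero otherwise. This map annihilates multiples of forbidden variables and of the first two types of polynomials in (3). It sends a monomial multiple of $x(\delta(v))-1$ to zero or to a left-hand side of (2).

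Suppose that $\sum_Sc_Sz_S$ vanishes at all $z^M$ with $M\in\mathrm{PM}(H)$. By Proposition 4 and Theorem 2, the polynomial $\sum_Sc_Sx^S$ is a sum of multiples of forbidden variables and of the polynomials (3), all of degree at most $d$. Applying $\Lambda$ expresses the given form as a combination of the left-hand sides of (2). This proves the spanning claim. Over $\mathbb R$, adding (1) gives (i).

(ii) Let $L_0$ be the lattice generated by the vertices, and let $L_1\supseteq L_0$ be the lattice of integral solutions of (2). By (i) they have the same rank $h$.

If they differ, there are a prime $p$ and a vector $y\in L_1\setminus L_0$ with $py\in L_0$. Then $py$ is nonzero in $L_0/pL_0$, but all its coordinates vanish modulo $p$. So the vertices span a space of dimension less than $h$ over $\mathbb F_p$. However, the solution space of (2) over $\mathbb F_p$ has dimension at least $h$. This contradicts the spanning claim. Hence $L_0=L_1$, and (1) forces the coefficients to sum to one.

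(iii) We show that the alternating sum equals $\dim\mathcal F_d(H)$, by induction on $d$ and on the number of forbidden edges. The case $d=0$ is clear, and Theorem 2 covers complete patterns.

Let $e$ be forbidden. Corollary 5 for $H+e$ gives

$$
\dim\mathcal F_d(H)=\dim\mathcal F_d(H+e)-\dim\mathcal F_{d-1}(H-V(e)).
$$

By Lemma 1 the induction hypothesis applies to both terms on the right. The alternating sum obeys the same recursion, because $\rho_t(H)=\rho_t(H+e)+\rho_{t-1}(H-V(e))$ for $t\ge1$.

(iv) The function $x^S$ is nonconstant by Lemma 1. We show by induction on $d$ that every $g\in\mathcal F_d(H)$ vanishing on the perfect matchings not containing $S$ is a multiple of $x^S$. This is clear for $d=0$.

For $d\ge1$ choose $e\in S$. The pattern $H-e$ is $d(d+2)$-extendable, so Corollary 5 gives $g=x_eg'$ with $g'\in\mathcal F_{d-1}(H-V(e))$. The pattern $H-V(e)$ is $d^2$-extendable, and $g'$ vanishes on its perfect matchings not containing $S-e$. By induction, $g'$ is a multiple of $x^{S-e}$. □

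For $d=2$ and 8-extendable $H$, part (iii) reads

$$
\dim\mathcal{AP}^2(H)=\dim\mathcal{QAP}_n-\big((n-2)^2+1\big)\rho_1(H)+\rho_2(H).
$$

**Remark 7.** For $H=K_{n,n}$ all four conclusions hold whenever $n>d$. The proofs of (i)–(iii) then need only Theorem 2. If $n\ge d+2$, the prime ideal $\mathfrak a$ does not contain $w_e$, so $\mathfrak a\cap(w_e)=w_e\mathfrak a$. This gives Proposition 4 for $K_{n,n}-e$, and (iv) follows as above. If $n=d+1$, only one perfect matching contains $S$, and (iv) is immediate. In particular, we recover the affine hull, the dimension, and the trivial facets of $\mathcal{QAP}_n$ for all $n\ge3$.

### 4.2 A Lower Bound on the Extendability

**Proposition 8.** *For $d\ge2$ and $n\ge2d+1$ there is a $d$-extendable pattern for which conclusions (i) and (iv) of Theorem 6 fail.*

*Proof.* Take rows $s_1,\dots,s_d$ adjacent to all columns, and columns $s'_1,\dots,s'_d$ adjacent to all rows. The other nodes are rows $r_i$ and columns $c_i$ for $1\le i\le n-d$, and the only edges among them are the $r_ic_i$. A nonempty set $U$ of rows has either $n$ or $|U|+d$ neighbors. So the pattern is $d$-extendable by Hall's theorem.

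Each of the $d!\ge2$ perfect matchings between the $s_\alpha$ and the $s'_\alpha$ forces all edges $r_ic_i$. Their monomials are linearly independent and vanish on the face $z_S=0$, where $S=\{r_1c_1,\dots,r_dc_d\}$. Thus (iv) fails.

For $1\le\alpha\le d$ put $X_\alpha=(x_{s_\alpha c_i})_{i=1}^d$ and $Y_\alpha=(x_{r_is'_\alpha})_{i=1}^d$. In a perfect matching, $c_i$ is matched to some $s_\alpha$ exactly if $r_i$ is matched to some $s'_\beta$. So the $Y_\alpha$ are a permutation of the $X_\alpha$, and

$$
D=\det(X_2-X_1,\dots,X_d-X_1,\ Y_2-Y_1)
$$

vanishes on $\mathrm{PM}(H)$.

Let $\pi$ range over the bijections from $\{s_1,\dots,s_d\}$ to $\{c_1,\dots,c_d\}$, and $\varepsilon$ over those from $\{r_1,r_{d+1}\}$ to $\{s'_1,s'_2\}$. For a polynomial $p$ put

$$
\mu(p)=\sum_{\pi,\varepsilon}\operatorname{sgn}(\pi)\operatorname{sgn}(\varepsilon)\,p(\pi\cup\varepsilon).
$$

A set $S\subseteq\pi\cup\varepsilon$ with $|S|<d$ has no edge of $\varepsilon$ or at most $d-2$ edges of $\pi$. Hence $\mu(x^S)=0$ whenever $|S|<d$. All matchings $\pi\cup\varepsilon$ cover the same nodes, so $x(\delta(v))$ is constant on them. It follows that $z_S=\mu(x^S)$ solves (2) with $z_\emptyset=0$.

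If (i) held, this would imply $\mu(D)=0$. But at $\pi\cup\varepsilon$ the $X_\alpha$ are the $d$ unit vectors, and $Y_2-Y_1$ is plus or minus the first unit vector, according to $\varepsilon$. So $D$ equals $\operatorname{sgn}(\pi)\operatorname{sgn}(\varepsilon)$ up to a fixed sign, and $\mu(D)=\pm2\cdot d!$. □

## 5 Facets Supported on a Window

### 5.1 A Symmetry Technique

Declare $a$ rows and $b$ columns *inner* and all other nodes *outer*. Throughout this section, $H$ contains every edge with an outer end. The *window* $W$ is the subgraph of $H$ induced by the inner nodes, and it may be arbitrary.

The *trace* of a perfect matching $M$ is $N=M\cap W$. Exactly

$$
q(N)=n-a-b+|N|\tag{5}
$$

edges of $M$ have two outer ends. If $n\ge a+b$, then every matching of $W$ is a trace.

Let $\mathcal L_t(W)$ be the space of functions of degree at most $t$ on the set of *all* matchings of $W$, with $\mathcal L_t(W)=\{0\}$ for $t<0$. The $x^S$ with $S\in\mathcal M_t(W)$ form a basis, as ordering the matchings by inclusion shows. The space $\mathcal L_d(W)$ consists of the affine functions on

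$$
\mathcal{MP}^d(W)=\operatorname{conv}\{z^N\mid N\text{ is a matching of }W\}.
$$

This polytope is full-dimensional in the hyperplane (1) and does not depend on $n$. The *zero-lifting* of $f\in\mathcal L_d(W)$ is the function $M\mapsto f(M\cap W)$. For an inner node $v$, let $u_v=x(\delta(v)\cap W)$.

Call a set $\mathcal Z$ of matchings of $W$ *$t$-determining* if no nonzero member of $\mathcal L_t(W)$ vanishes on it. Let $\mathcal Z-v$ consist of the members not covering $v$, regarded as matchings of $W-v$. We observe:

> $(*)$ If $0\ne h\in\mathcal L_{t-1}(W-v)$ vanishes on $\mathcal Z-v$, then $0\ne(1-u_v)h\in\mathcal L_t(W)$ vanishes on $\mathcal Z$.

In particular, $\mathcal Z-v$ is $(t-1)$-determining if $\mathcal Z$ is $t$-determining.

The next proof uses alternating sums over the assignments of two or three rows. For $d=2$, related sums occur in Jünger and Kaibel (1997) and Aurora and Mehta (2018).

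**Lemma 9.** *Let $t\ge0$ and $n-a-b\ge2t$. Suppose that $\mathcal Z$ and all sets $\mathcal Z-v$ are $(t-1)$-determining. If $g\in\mathcal F_t(H)$ vanishes on all perfect matchings with trace in $\mathcal Z$, then $g$ is the zero-lifting of a member of $\mathcal L_t(W)$. In particular, $g=0$ if $\mathcal Z$ is $t$-determining.*

*Proof.* The last assertion follows from the first, since every matching of $W$ is a trace. We use induction on $t$, the case $t=0$ being clear. Let $t\ge1$. We first show that $g$ is invariant under exchanging two outer columns $l,l'$.

For distinct rows $i,i'$, define

$$
g_{ii'}(M)=g(M+il+i'l')-g(M+il'+i'l)
$$

on the perfect matchings of $H-\{i,i',l,l'\}$. Monomials containing none of the four displayed edges contribute zero. So $g_{ii'}$ has degree at most $t-1$. It vanishes whenever the trace of $M$ is in $\mathcal Z$. We claim that $g_{ii'}=0$.

*At most one of $i,i'$ is inner.* The quantity $n-a-b$ has dropped by at most two. The relevant set $\mathcal Z$, $\mathcal Z-i$, or $\mathcal Z-i'$ is $(t-1)$-determining. Hence $g_{ii'}=0$ by induction.

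*Both rows are inner.* Fix $M$. By (5) it contains an edge $ol''$ with two outer ends. On the perfect matchings $M'$ of $H-\{i,i',o,l,l',l''\}$ define

$$
\gamma(M')=\sum_\pi\operatorname{sgn}(\pi)\,g(M'\cup\pi),
$$

where $\pi$ ranges over the six bijections from $\{i,i',o\}$ to $\{l,l',l''\}$. A monomial containing at most one of the nine edges between these triples contributes zero. Thus $\gamma$ has degree at most $t-2$, and it is zero if $t=1$.

If $t\ge2$, then $\gamma$ vanishes on traces in the $(t-2)$-determining set $\mathcal Z-i-i'$, and $n-a-b$ has dropped by one. So again $\gamma=0$, by induction. Grouping the six terms by the row assigned to $l''$ gives

$$
0=\gamma(M')=\pm g_{ii'}(M'+ol'')\pm g_{io}(M'+i'l'')\pm g_{i'o}(M'+il'').
$$

The last two terms vanish by the first case. Taking $M'=M-ol''$ yields $g_{ii'}(M)=0$.

The transposed argument treats the outer rows. Hence $g$ is invariant under the group $\Gamma$ of all permutations of the outer rows and of the outer columns, and it equals its average over $\Gamma$.

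It remains to average a monomial $x^S$. Let $B$ be the set of inner nodes that $S$ matches to outer nodes, and let $s$ be the number of edges of $S$ with two outer ends. We count the elements of $\Gamma$ that map a perfect matching with trace $N$ to one containing $S$. For this, $N$ must contain $S\cap W$ and avoid $B$, and $s$ of the $q(N)$ outer edges must be chosen in order. The count is therefore a constant, independent of $N$, times

$$
x^{S\cap W}\prod_{v\in B}(1-u_v)\prod_{j=0}^{s-1}(q-j)
$$

evaluated at $N$. Since $q$ is affine by (5), this function lies in $\mathcal L_{|S|}(W)$. □

### 5.2 The Lifting Theorem

**Theorem 10.** *Let $d\ge1$ and $n\ge a+b+2d$. Suppose that $H$ contains all edges with an outer end and that $W$ has at least one edge. For $f\in\mathcal L_d(W)$, the zero-lifting of $f\ge0$ defines a facet of $\mathcal{AP}^d(H)$ if and only if both of the following hold.*

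*(i) The inequality $f\ge0$ defines a facet of $\mathcal{MP}^d(W)$.*

*(ii) The function $f$ is not of the form $h$ or $(1-u_v)h$ with $h\in\mathcal L_{d-1}(W)$ and $v$ an inner node.*

*Proof.* Assume (i) and (ii), and let $\mathcal Z$ be the zero set of $f$. By (i), only multiples of $f$ in $\mathcal L_d(W)$ vanish on $\mathcal Z$. By (ii) and $(*)$, the set $\mathcal Z$ and all sets $\mathcal Z-v$ are therefore $(d-1)$-determining. Lemma 9 shows that every $g\in\mathcal F_d(H)$ vanishing on the lifted face is a zero-lifting. By (i), it is a multiple of the zero-lifting of $f$.

Conversely, suppose that the zero-lifting defines a facet. Every matching of $W$ is a trace, so the facet criterion gives (i).

Suppose that (ii) fails, and choose a perfect matching $M$ with $f(M\cap W)>0$. If $f=h$, let $e$ be any edge of $M$ with an outer end. If $f=(1-u_v)h$, let $e$ be the edge of $M$ at $v$, which has an outer end. In both cases $x_ef=x_eh$ on $\mathrm{PM}(H)$. This function lies in $\mathcal F_d(H)$ and vanishes on the face.

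Exchanging an outer end of $e$ with another outer node of the same class turns $M$ into a perfect matching with the same trace but without $e$. Thus $x_ef$ is not a multiple of $f$, a contradiction. □

The trivial facets are the case $W=K_{d,d}$ and $f=x^S$ with $|S|=d$, in which $\mathcal{MP}^d(W)$ is a simplex.

### 5.3 Facets from Boolean Polytopes

Let

$$
\mathcal B^d_a=\operatorname{conv}\Big\{\Big(\prod_{i\in T}u_i\Big)_{|T|\le d}\ \Big|\ u\in\{0,1\}^a\Big\}.
$$

For $d=2$ this is the boolean quadric polytope of Padberg (1989). Its *trivial* facets are given by the products of two literals $u_i$ or $1-u_i$ with different indices.

We substitute sums of assignment variables for the $u_i$, as Jünger and Kaibel (2001) did for hypermetric inequalities. Pironio (2005) proved a result of similar kind for Bell inequalities, where there are no column constraints.

**Theorem 11.** *Let $a,d\ge2$, and let $C$ be a set of $b$ columns with $a+d\le b\le n-a-2d$. Let $\phi(u_1,\dots,u_a)\ge0$ define a facet of $\mathcal B^d_a$, and suppose that $\phi$ vanishes identically on none of the half-cubes $u_i=0$ and $u_i=1$. Then the linearization of*

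$$
\phi\Big(\sum_{j\in C}x_{1j},\dots,\sum_{j\in C}x_{aj}\Big)\ge0
$$

*defines a facet of $\mathcal{AP}^d(K_{n,n})$. In particular, for $n\ge2a+6$ every nontrivial facet of $\mathcal B^2_a$ yields a facet of $\mathcal{QAP}_n$.*

*Proof.* Let $W=K_{a,b}$ be the window with rows $1,\dots,a$ and columns $C$. Define $t$-determining subsets of the cube in the same way as for matchings. For $Y\subseteq\{0,1\}^a$, let $Y_i\subseteq\{0,1\}^{a-1}$ consist of the members with $u_i=1$, with that coordinate removed. If $Y$ is $t$-determining, then $Y_i$ is $(t-1)$-determining, as multiplication by $u_i$ shows.

**Claim.** *Let $t\ge0$ and $b\ge a+t$, and suppose that all $Y_i$ are $(t-1)$-determining. If $g\in\mathcal L_t(K_{a,b})$ vanishes on all matchings $N$ with $u(N)\in Y$, then $g$ is a polynomial of degree at most $t$ in $u_1,\dots,u_a$. In particular, $g=0$ if $Y$ is $t$-determining.*

The last assertion follows because every point of the cube occurs as some $u(N)$. We prove the first for all window sizes by induction on $t$, the case $t=0$ being clear. If $\tau$ exchanges two columns $l,l'$, the monomial expansion gives

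$$
g-g\circ\tau=\sum_i(x_{il}-x_{il'})\,h_i+\sum_{i\ne i'}x_{il}x_{i'l'}\,h_{ii'},
$$

where $h_i\in\mathcal L_{t-1}(W-\{i,l,l'\})$ and $h_{ii'}\in\mathcal L_{t-2}(W-\{i,i',l,l'\})$. The left-hand side vanishes whenever $u(N)\in Y$.

Evaluating at matchings that contain $il$ and miss $l'$ shows that $h_i$ vanishes whenever $u\in Y_i$. Its window has size $(a-1)\times(b-2)$, so $h_i=0$ by induction. Evaluating at matchings that contain $il$ and $i'l'$ now shows that $h_{ii'}$ vanishes whenever $u\in(Y_i)_{i'}$. Hence $h_{ii'}=0$, by its degree if $t=1$ and by induction otherwise.

Thus $g$ is invariant under column permutations. The coefficient of $x^S$ then depends only on the set $T$ of rows covered by $S$. The monomials with row set $T$ sum to $\prod_{i\in T}u_i$, which proves the claim.

Now let $Y$ be the zero set of $\phi$, and let $f=\phi(u)\in\mathcal L_d(W)$. If some $Y_i$ were not $(d-1)$-determining, the facet criterion would give $\phi=u_ih$. Then $\phi$ would vanish on a half-cube. So the claim applies with $t=d$ and shows that $f$ satisfies condition (i) of Theorem 10.

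The multilinear polynomial $\phi$ has degree exactly $d$. Otherwise $u_1\phi$ would be a scalar multiple of $\phi$, and $\phi$ would again vanish on a half-cube. Hence $f\notin\mathcal L_{d-1}(W)$. Moreover, each inner row is covered by a matching on which $f\ne0$, and by symmetry so is each inner column. This excludes $f=(1-u_v)h$. Condition (ii) holds, and Theorem 10 applies.

Finally, let $d=2$. A nonnegative $\phi$ vanishing on a half-cube is a literal times a nonnegative affine function of the other variables. The latter is a nonnegative combination of literals. If such a $\phi$ defines a facet, that facet is therefore trivial. For all other facets we may take $b=a+2$. □

**Remark 12.** For $d=2$ the bound $n\ge a+b+4$ in Theorem 10 is best possible up to the additive constant. Take $a\ge3$, $b\ge a+2$, and Padberg's (1989) clique facet $\phi=(\sum_iu_i-1)(\sum_iu_i-2)$. The proof above shows that $f=\phi(u)$ satisfies (i) and (ii). For $n=a+b-1$, however, (5) shows that a perfect matching on the lifted face has at most one edge with two outer ends. The monomials of both matchings of size two in an outer $2\times2$ block vanish on this face, so it is not a facet.

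## 6 Conclusions

The basic structure of the quadratic assignment polytope persists in every degree $d$ on every $(d+1)^2$-extendable pattern. At a node of a branch-and-cut tree with such a pattern, no valid equation is missing from the standard linearization, even modulo a prime. When no assignment outside an $a\times b$ window is forbidden and $n\ge a+b+2d$, the facets supported on the window can be read off from a single polytope that does not depend on $n$.

We have not determined the least extendability that guarantees the description of the affine hull. For $d\ge2$, our results place it between $d+1$ and $d(d+2)$. We have also not settled whether Theorem 10 extends to all sufficiently extendable patterns.
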